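\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ic}{\mathrm{ic}}
\newcommand{\yref}{y_{\mathrm{ref}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
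\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Exponential tracking for linear minimum phase systems by funnel control
with internal models, without gain threshold or gain drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Funnel control with an internal model is known to achieve asymptotic tracking
in a funnel of non-vanishing width, provided that output derivatives are
measured and a gain exceeds a threshold which depends on the unknown system. We
remove both requirements for square linear minimum phase systems of known
strict relative degree, with any invertible high-frequency gain, and for
references generated by a known linear differential equation. A switching
controller keeps the error in the funnel and, if there is no noise and no
unmodelled disturbance, drives it to zero exponentially. Under bounded
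disturbances and bounded Lipschitz continuous measurement noise, the measured
error remains in the funnel and the gains remain bounded. Moreover, the error
energy is at most a constant plus a multiple of the perturbation energy. For
each system and almost every value of one design parameter, the asymptotic
error amplitude is also at most proportional to that of the perturbations. The
constants depend on the problem data and on a bound for the perturbations, but
the controller uses neither the system parameters nor this bound.
\end{abstract}

\section{Introduction}

Funnel control, introduced in~\cite{IRS02} and surveyed in~\cite{BIR25},
confines the tracking error of an unknown system to a region chosen by the
designer. It does not by itself make the error vanish. Convergence can be
forced by a funnel whose width tends to zero~\cite{IR06,LT19,BIR21}, but any
persistent measurement error will eventually exceed that width.

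Berger, Hackl and Trenn~\cite{BHT23} keep the width positive and use the
internal model principle~\cite{FW75} instead. They consider linear minimum
phase systems of relative degree~$r$ with positive definite high-frequency
gain, and they feed back the error and $r-1$ of its derivatives. Their main
result~\cite[Thm.~4.2]{BHT23} gives convergence of the error if a design
parameter~$k_r$ is large enough. The threshold depends on the system, so the
designer cannot check it. They leave two questions open: how to choose this
gain adaptively, and how to prove that the internal model reduces the
sensitivity to noise.

These two aims conflict. Classical high-gain adaptation raises the gain by
integrating the error~\cite{Ilch93}, and integral adaptation has also been
combined with barrier functions~\cite{Verg24}. But the integral of the squared
error drifts to infinity under a persistent unmodelled disturbance. A dead
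zone, as in~\cite{KK23}, stops the drift but only guarantees convergence to a
neighborhood of zero.

In the present paper we achieve both aims with a modified controller.
Theorem~\ref{thm:main} improves on~\cite[Thm.~4.2]{BHT23} as follows.
\begin{itemize}
\item No design parameter has to be large, and in the unperturbed case the
error converges exponentially.
\item No derivative is measured, and the high-frequency gain may be any
invertible matrix.
\item Bounded disturbances, which may enter every state equation, and bounded
Lipschitz noise cause no gain drift. Their effect on the error and on the input
obeys a linear energy estimate with an additive constant. For almost every
value of one design parameter it also obeys a linear asymptotic amplitude
estimate. The constants are uniform on bounded sets of perturbations.
\end{itemize}
The proof never shows that the gain becomes stabilizing. The funnel already
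makes the error dynamics bounded, and for a bounded solution of a linear system
it is enough that no eigenvalue lies on the imaginary axis. This can fail only
on an algebraic hypersurface in the space of gains. We therefore hold the
funnel gains near their peak values and add an arbitrarily small detuning which
cannot remain on any such hypersurface.

The closest precedent for this mechanism is due to Polderman and
Mareels~\cite{PM02}. For high-gain adaptive regulation, without a funnel, they
obtain boundedness under bounded disturbances and regulation in their absence.
They already combine a coarse adaptation with a fine one that prevents
persistent poles on the imaginary axis. Exponential decay under switched gains
and generic stability of the limit system were studied
in~\cite{IO91,Ilch93,Town96}. Gains that are raised whenever the error reaches
a monitoring level appear in~\cite{MD91} and, within funnel control,
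in~\cite{HR26}. Disturbance gain estimates for adaptive controllers have been
obtained by other methods in, e.g.,~\cite{KKA23,KR24}.

Derivative-free funnel control is known as well~\cite{IRT07,Lanz22,DSB25,SB26};
see also~\cite{KB26}. Our input filter is that of~\cite{IRT07}, and our nested
errors follow Schaa and Berger~\cite{SB26}, cf.~\cite{BR14}. For funnels of
non-vanishing width, these works bound the error but do not show that it
converges. The search for the control direction along a dense curve of matrices
is an idea from universal stabilization~\cite{Mart85}. To our knowledge, no
earlier controller for this system class combines a prescribed funnel, exact
tracking without a gain threshold, and a finite perturbation gain with bounded
feedback gains.

\subsection{System class}

We study systems
\begin{equation}\label{eq:sys}
 \dot x(t)=Ax(t)+Bu(t)+d_0(t)+d(t),\qquad y(t)=Cx(t),\qquad x(0)=x^0,
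\end{equation}
with $A\in\R^{n\times n}$ and $B,C^\top\in\R^{n\times m}$. The disturbance
$d_0$ has a known model, see Section~\ref{ssec:ref}, whereas $d$ is only
measurable and bounded. Put
\[
 \Lambda(s):=\begin{bmatrix}A-sI_n&B\\ C&0\end{bmatrix}.
\]

\begin{assumption}\label{ass}
We have $CA^kB=0$ for $0\le k\le r-2$, the matrix $\Gamma:=CA^{r-1}B$ is
invertible, and $\det\Lambda(\lambda)\neq0$ whenever
$\operatorname{Re}\lambda\ge0$.
\end{assumption}

\begin{definition}
The class of all $(A,B,C)$, of any order $n$, that satisfy
Assumption~\ref{ass} is denoted by $\Sigma^*_{m,r}$. The subclass with
$\Gamma+\Gamma^\top>0$, which is the class of~\cite{BHT23}, is denoted by
$\Sigma_{m,r}$.
\end{definition}

\subsection{Control objective}

Let $e=y-\yref$ be the tracking error. The only signal available to the
controller is
\[
 e_1(t)=e(t)+v(t),
\]
where the noise $v$ is bounded and Lipschitz continuous. We call
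$\delta:=(d,v)$ the \emph{perturbation}. The measured error is required to stay
in a funnel
\[
 \cF_\varphi:=\{(t,a)\in\R_{\ge0}\times\R^m \mid \varphi(t)\|a\|<1\}.
\]
Here $\varphi$ is taken from the set $\Phi$ of all $\varphi\in C^1(\R_{\ge0},\R)$
such that $\varphi$ and $\dot\varphi$ are bounded, $\varphi(t)>0$ for $t>0$, and
$\liminf_{t\to\infty}\varphi(t)>0$. In particular, the width $1/\varphi$ does
not tend to zero. In addition, the gains should be bounded for every
perturbation, $e$ should tend to zero if $\delta=0$, and $e$ should be small in
the long run if $\delta$ is small.

\subsection{Class of reference signals}\label{ssec:ref}

Let $\alpha(s)\in\R[s]$ be a known monic polynomial of degree $p\ge0$, and let
$\cR^k(\alpha)$ be the space of smooth $f:\R_{\ge0}\to\R^k$ with
$\alpha(\ddt)f=0$. We assume $\yref\in\cR^m(\alpha)$ and $d_0\in\cR^n(\alpha)$.
These signals may be unbounded. As in~\cite{BHT23} we require
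\begin{equation}\label{eq:nonres}
 \forall\,\lambda\in\C:\quad \alpha(\lambda)=0\ \Longrightarrow\
 \det\Lambda(\lambda)\ne0 .
\end{equation}
If $\alpha$ has no root with negative real part, then~\eqref{eq:nonres} holds
for every system in $\Sigma^*_{m,r}$.

\section{Internal models}

We use the internal model of~\cite{BHT23}. Let $\beta(s)$ be a monic Hurwitz
polynomial of degree $p$ which is coprime to $\alpha(s)$, and let
$(\hat A,\hat b,\hat c,1)$ be a minimal realization of $\beta/\alpha$. The
characteristic polynomials of $\hat A$ and $\hat A-\hat b\hat c$ are then
$\alpha$ and $\beta$. Let $\tilde A,\tilde B,\tilde C$ be block diagonal with
$m$ copies of $\hat A,\hat b,\hat c$. The internal model is
\begin{equation}\label{eq:im}
 \dot z=\tilde Az+\tilde Bw,\qquad u=\tilde Cz+w,\qquad z(0)=z^0\in\R^{mp}.
\end{equation}
For $p=0$ this means $u=w$. The signal $w$ also drives the filter
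\begin{equation}\label{eq:filter}
 \dot\xi_i=-\xi_i+\xi_{i+1}\quad(i=1,\dots,r-1),\qquad \xi_r:=w,
\end{equation}
with state $\xi=(\xi_1,\dots,\xi_{r-1})$ and $\xi(0)=\xi^0\in\R^{m(r-1)}$.

The next two lemmas are variants of known facts,
cf.~\cite[Lem.~5.1.2]{Ilch93} and~\cite{IRT07}. We prove them in the form
needed here, with disturbances.

\begin{lemma}\label{lem:steady}
Let~\eqref{eq:nonres} hold, $\yref\in\cR^m(\alpha)$ and $d_0\in\cR^n(\alpha)$.
Then there are smooth functions $x_*,z_*,u_*$ with
\[
 \dot x_*=Ax_*+Bu_*+d_0,\qquad Cx_*=\yref,\qquad
 \dot z_*=\tilde Az_*,\qquad u_*=\tilde Cz_*,
\]
which are bounded if $\yref$ and $d_0$ are bounded.
\end{lemma}

\begin{proof}
By~\eqref{eq:nonres} there is $a(s)\in\R[s]$ with $a\det\Lambda\equiv1$ modulo
$\alpha$. Apply the differential operator
$a(\ddt)\operatorname{adj}\Lambda(\ddt)$ to $(-d_0,\yref)$. The result
$(x_*,u_*)\in\cR^{n+m}(\alpha)$ satisfies
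$\Lambda(\ddt)(x_*,u_*)=(-d_0,\yref)$, which gives the first two equations. By
observability, $z_*(0)\mapsto\tilde C\ee^{\tilde A\,\cdot}z_*(0)$ maps $\R^{mp}$
injectively into the $mp$-dimensional space $\cR^m(\alpha)$. It is therefore
onto, and this yields $z_*$.

The bounded elements of $\cR^k(\alpha)$ form a finite-dimensional
shift-invariant space, so their derivatives are bounded. The last claim
follows, because $x_*$ and $u_*$ are linear combinations of derivatives of
$(d_0,\yref)$, and so is $z_*$ by observability.
\end{proof}

We fix these functions from now on.

\begin{lemma}\label{lem:nf}
Let, in addition, $(A,B,C)\in\Sigma^*_{m,r}$. There is a constant invertible
linear transformation of $(x-x_*,z-z_*,\xi)$ into $X=(\eta,e,\xi)$ under which
\eqref{eq:sys}, \eqref{eq:im}, \eqref{eq:filter} become~\eqref{eq:filter}
together with
\begin{equation}\label{eq:nf}
 \dot\eta=Q\eta+Pe+Ld,\qquad \dot e=Re+S\eta+\Gamma\xi_1+Cd ,
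\end{equation}
where $Q,P,L,R,S$ are constant matrices and $Q$ is Hurwitz.
\end{lemma}

\begin{proof}
The vector $x_e:=(x-x_*,z-z_*)$ satisfies
$\dot x_e=A_\ic x_e+B_\ic w+(d,0)$ and $e=C_\ic x_e$, where
\[
 A_\ic=\begin{bmatrix}A&B\tilde C\\0&\tilde A\end{bmatrix},\qquad
 B_\ic=\begin{bmatrix}B\\ \tilde B\end{bmatrix},\qquad
 C_\ic=\begin{bmatrix}C&0\end{bmatrix}.
\]
Put $B_i:=(A_\ic+I)^{r-1-i}B_\ic$ for $0\le i\le r-1$. Since
$C_\ic A_\ic^k=[\,CA^k\ \ 0\,]$ for $k\le r-1$, we have $C_\ic B_0=\Gamma$ and
$C_\ic B_i=0$ for $i\ge1$. For $\zeta:=x_e-\sum_{i=1}^{r-1}B_i\xi_i$, the
identity $(A_\ic+I)B_i=B_{i-1}$ gives
\[
 \dot\zeta=A_\ic\zeta+B_0\xi_1+(d,0),\qquad e=C_\ic\zeta .
\]
Let $W$ have full row rank and kernel $\operatorname{im}B_0$, and put
$\eta:=W\zeta$. As $C_\ic B_0$ is invertible, so is the map
$\zeta\mapsto(\eta,e)$, and~\eqref{eq:nf} follows.

Suppose that $Q\eta_0=\lambda\eta_0$ with $\operatorname{Re}\lambda\ge0$. Let
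$\zeta_0$ correspond to $(\eta_0,0)$, and put
$b_i:=-(\lambda+1)^{i-1}\Gamma^{-1}S\eta_0$ for $1\le i\le r$. Then
$(A_\ic-\lambda I)\zeta_0+B_0b_1=0$, and
$(A_\ic-\lambda I)B_ib_i=B_{i-1}b_i-B_ib_{i+1}$ for $1\le i<r$. Summing these
identities shows that $(x',z'):=\zeta_0+\sum_{i=1}^{r-1}B_ib_i$ satisfies
\[
 (A-\lambda I)x'+B(\tilde Cz'+b_r)=0,\qquad Cx'=0,\qquad
 (\tilde A-\lambda I)z'+\tilde Bb_r=0 .
\]
Assumption~\ref{ass} gives $x'=0$ and $b_r=-\tilde Cz'$. Hence
$(\tilde A-\tilde B\tilde C-\lambda I)z'=0$, and $z'=0$ because $\beta$ is
Hurwitz. Thus all $b_i$ vanish, $\zeta_0=0$ and $\eta_0=0$.
\end{proof}

\section{Controller design}

The controller has one matrix gain $K_1$ and scalar gains $K_2,\dots,K_r$. We
write
\[
 K=(K_1,\dots,K_r)\in\cK:=\R^{m\times m}\times\R^{r-1}\cong\R^q,\qquad
 q=m^2+r-1 .
\]
For $s\ge1$ define
\begin{equation}\label{eq:N}
 N(s):=s\,\big(\sin(\theta_{ij}\ln s)\big)_{i,j=1}^m ,
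\end{equation}
where the $m^2$ real numbers $\theta_{ij}$ are linearly independent over
$\mathbb{Q}$. If the system is known to lie in $\Sigma_{m,r}$, one may take
$N(s)=sI_m$ instead. For $k\in[1,\infty)^r$ put
$\cN(k):=(N(k_1),k_2,\dots,k_r)\in\cK$. The feedback law is
\begin{equation}\label{eq:con}
\boxed{\begin{aligned}
 g_i(t)&=\frac{1}{1-\varphi_i(t)^2\|e_i(t)\|^2}, &
 \hat g_i(t)&=1+\Big\lfloor\max_{0\le s\le t}g_i(s)\Big\rfloor,\\
 \dot h_i(t)&=\hat g_i(t)-h_i(t),\quad h_i(0)=1, &
 k_i(t)&=\max\{g_i(t),h_i(t)\},\quad 1\le i\le r,\\
 K(t)&=\cN(k(t))+\sigma(t), &
 e_{i+1}(t)&=\xi_i(t)+K_i(t)e_i(t),\quad 1\le i<r,\\
 w(t)&=-K_r(t)e_r(t).
\end{aligned}}
\end{equation}
It is evaluated in the order $e_1,K_1,e_2,K_2,\dots$, so there is no algebraic
loop. The function $g_i$ is the usual funnel gain. Its peak value, rounded
upwards, is stored in $\hat g_i$ and smoothed by $h_i$.

It remains to define the detuning $\sigma=(\sigma_1,\dots,\sigma_r)$, which has
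values in $\cK$. Let $\pi_1,\dots,\pi_q$ be the first $q$ primes. For an offset
$\bar\sigma\in\cK$ and an amplitude $\rho>0$ put
\[
 \sigma^{[\ell]}:=\bar\sigma+\rho\,(\pi_1^{-\ell},\dots,\pi_q^{-\ell})
 \quad(\ell\in\N_0),\qquad \sigma^{[\infty]}:=\bar\sigma .
\]
Let $\ell(j)$ be the exponent of $2$ in $j\in\N$. This sequence,
$0,1,0,2,0,1,0,3,\dots$, takes the value $\ell$ once in every $2^{\ell+1}$
consecutive terms. Time is divided into \emph{stages} $[t_j,t_{j+1})$ with
$t_1=0$, and
\begin{equation}\label{eq:sigma}
 \boxed{\dot\sigma(t)=\sigma^{[\ell(j)]}-\sigma(t)\quad
 \text{for }t\in[t_j,t_{j+1}),\qquad\sigma(0)=\bar\sigma .}
\end{equation}
Stage $j$ consists of consecutive \emph{windows} of length $j$. With
$\be:=(e_1,\dots,e_r)$, its end $t_{j+1}$ is the first
$t\in\{t_j+3j,\,t_j+4j,\dots\}$ at which both of the following hold:
\begin{enumerate}[\quad(S1)]
\item $\int_{t_j}^{t}\|\be(s)\|^2\,\mathrm{d}s\ge2^j$,
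\item $\max_{[t-j,t]}\|\be\|\le2\max_{[t-2j,t-j]}\|\be\|$.
\end{enumerate}
If there is no such $t$, then $t_{j+1}=\infty$. Condition (S1) discards a
detuning that has produced too much error. Condition (S2) postpones the switch
while the error is growing quickly.

The design parameters are
\begin{equation}\label{eq:par}
 \boxed{\varphi_1,\dots,\varphi_r\in\Phi,\qquad \rho>0,\qquad\bar\sigma\in\cK,}
\end{equation}
where $\varphi_1$ defines the desired funnel. They need not satisfy any
inequality involving the system matrices. The input $u$ is continuous, but
unlike the controller of~\cite{BHT23}, ours has discrete variables. The counter
$j$, and with it the threshold in (S1), may grow without bound under a
persistent perturbation. They affect $u$ only through the bounded
signal~$\sigma$.

A solution of the closed loop is a locally absolutely continuous function
$(x,z,\xi,h,\sigma)$ on an interval $[0,\omega)$ that has the given initial
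values, satisfies $\varphi_i\|e_i\|<1$ for all $i$, and solves \eqref{eq:sys},
\eqref{eq:im}, \eqref{eq:filter}, \eqref{eq:con}, \eqref{eq:sigma} almost
everywhere. It is maximal if it cannot be continued. Since
$w=-K_r\xi_{r-1}-K_rK_{r-1}\xi_{r-2}-\dots-K_r\cdots K_1(e+v)$,
Lemma~\ref{lem:nf} shows that every solution satisfies
\begin{equation}\label{eq:cl}
 \dot X=\cA(K(t))X+\cB(K(t))\delta ,
\end{equation}
where the entries of the matrices $\cA(K)$ and $\cB(K)$ are polynomials in
$K\in\cK$.

\section{Funnel control -- main result}

We need three lemmas. In the first two, the assumptions of Lemma~\ref{lem:nf}
are in force.

\begin{lemma}\label{lem:N}
For every $b>0$ there are arbitrarily large $s$ such that
$a^\top\Gamma N(s')a\ge b\|a\|^2$ for all $a\in\R^m$ and $s'\in[s,s+2]$.
\end{lemma}

\begin{proof}
This is clear if $N(s)=sI_m$ and $\Gamma+\Gamma^\top>0$. For~\eqref{eq:N},
choose $\kappa>0$ such that all entries of $\kappa\Gamma^{-1}$ lie in $[-1,1]$.
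By Kronecker's theorem, every forward orbit of the linear flow with frequencies
$\theta_{ij}$ is dense in the torus. Hence $N(s)/s\to\kappa\Gamma^{-1}$ along
some sequence $s\to\infty$. Since $\ln(s+2)-\ln s\to0$, along this sequence
$\Gamma N(s')/s'\to\kappa I_m$ uniformly in $s'\in[s,s+2]$.
\end{proof}

Let $\Delta(K)$ be the determinant of the linear map
$H\mapsto\cA(K)^\top H+H\cA(K)$ on square matrices. It is a polynomial in $K$,
and it equals the product of all sums of two eigenvalues of $\cA(K)$. If
$\Delta(K)\ne0$, then the real matrix $\cA(K)$ has no eigenvalue on the
imaginary axis, and there is a symmetric, possibly indefinite, matrix $H(K)$
with
\begin{equation}\label{eq:lyap}
 \cA(K)^\top H(K)+H(K)\cA(K)=-I .
\end{equation}

\begin{lemma}\label{lem:Delta}
The polynomial $\Delta$ is not zero. For every $K\in\cK$ we have
$\Delta(K+\sigma^{[\ell]})\ne0$ for all sufficiently large $\ell\in\N$.
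\end{lemma}

\begin{proof}
For the first claim it suffices to find one $K$ for which $\cA(K)$ is Hurwitz.
If $F$ is Hurwitz, then for any fixed blocks $F_{12},F_{21},F_{22}$ the matrix
\begin{equation}\label{eq:block}
 \begin{bmatrix}F&F_{12}\\F_{21}&F_{22}-\kappa I\end{bmatrix}
\end{equation}
is Hurwitz for large $\kappa$. Indeed, $\operatorname{diag}(H_0,I)$ with
$F^\top H_0+H_0F=-I$ is then a strict Lyapunov matrix.

Let $K$ be constant and $\delta=0$. Put $Y_i:=(\eta,e_1,\dots,e_i)$ and
$e_{r+1}:=0$. Take $K_1=\kappa\Gamma^{-1}$ with $\kappa$ large. By~\eqref{eq:nf}
and~\eqref{eq:block} we obtain $\dot Y_1=F_1Y_1+D_1e_2$ with $F_1$ Hurwitz.
Suppose that $i<r$ and that $K_1,\dots,K_i$ give $\dot Y_i=F_iY_i+D_ie_{i+1}$
with $F_i$ Hurwitz. Then
\[
 \dot e_{i+1}=(K_i\dot e_i-\xi_i)-K_{i+1}e_{i+1}+e_{i+2},
\]
and the bracket is a linear function of $(Y_i,e_{i+1})$ that does not involve
$K_{i+1},\dots,K_r$. By~\eqref{eq:block}, a large $K_{i+1}$ makes $F_{i+1}$
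Hurwitz. Finally, $F_r$ is similar to $\cA(K)$.

For the second claim, expand the nonzero polynomial
$a\mapsto\Delta(K+\bar\sigma+\rho a)$ into monomials, with coefficients
$c_\nu$, $\nu\in\N_0^q$. Then
\[
 \Delta(K+\sigma^{[\ell]})=\sum_\nu c_\nu\,
 (\pi_1^{\nu_1}\cdots\pi_q^{\nu_q})^{-\ell}.
\]
The integers in parentheses are distinct. Among the terms with $c_\nu\ne0$, the
one with the smallest of these integers dominates as $\ell\to\infty$.
\end{proof}

The third lemma collects two standard facts on linear equations.

\begin{lemma}\label{lem:lin}
Consider $\dot X=FX+f$ with a constant matrix $F$ and bounded measurable $f$.
\begin{enumerate}[(a)]
\item If $f$ decays exponentially and $X(t)\to0$, then $X$ decays
exponentially.
\item For every compact set of matrices without eigenvalues on the imaginary
axis there are $c,\mu>0$ such that, for all $F$ in this set, all solutions on
an interval $[a,b]$ and all $t\in[a,b]$,
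\[
 \|X(t)\|\le c\Big(\ee^{-\mu(t-a)}\|X(a)\|+\ee^{-\mu(b-t)}\|X(b)\|
 +\sup_{[a,b)}\|f\|\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pi_-$ be the spectral projection of $F$ for the open left half-plane, and
let $\Pi_+=I-\Pi_-$.

(a) The component $\Pi_-X$ decays exponentially by variation of constants. As
$\|\ee^{-Ft}\Pi_+\|$ grows at most polynomially for $t\ge0$, the function
$Y(t):=-\int_t^\infty\ee^{F(t-s)}\Pi_+f(s)\,\mathrm{d}s$ decays exponentially.
The difference $\Pi_+X-Y$ solves the homogeneous equation in
$\operatorname{im}\Pi_+$ and tends to zero, so it vanishes.

(b) The union of the spectra is compact and does not meet the imaginary axis.
Cauchy's formula, with contours common to all $F$ in the set, therefore gives
$\|\ee^{Ft}\Pi_-\|+\|\ee^{-Ft}\Pi_+\|\le c\,\ee^{-\mu t}$ for $t\ge0$. Now
integrate $\Pi_-X$ forwards from $a$ and $\Pi_+X$ backwards from~$b$.
\end{proof}

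Once the system, the signals $\yref,d_0$, the controller and the initial values
are fixed, let $\cP_M$, for $M\ge1$, be the set of perturbations
$\delta=(d,v)$ such that $\sup\|d\|$, $\sup\|v\|$ and the Lipschitz constant of
$v$ are at most $M$, and
\[
 \varphi_i(0)^2\|e_i(0)\|^2\le1-1/M,\qquad i=1,\dots,r .
\]
Every perturbation for which all $e_i$ start inside their funnels belongs to
some $\cP_M$. The condition on $e_i(0)$ is void if one chooses $\varphi_i(0)=0$.
We measure the deviation from the steady state by
\[
 \chi:=(x-x_*,\ z-z_*,\ \xi,\ u-u_*).
\]
Since $e=C(x-x_*)$, every estimate for $\chi$ gives one for the true tracking
error.

\begin{theorem}\label{thm:main}
Let $(A,B,C)\in\Sigma^*_{m,r}$, let $\alpha$ satisfy~\eqref{eq:nonres}, and fix
$\yref\in\cR^m(\alpha)$, $d_0\in\cR^n(\alpha)$ and initial values
$x^0,z^0,\xi^0$. Apply to~\eqref{eq:sys} the controller \eqref{eq:im},
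\eqref{eq:filter}, \eqref{eq:con}, \eqref{eq:sigma} with arbitrary
parameters~\eqref{eq:par}. Let $N$ be given by~\eqref{eq:N}, or by $N(s)=sI_m$
if $(A,B,C)\in\Sigma_{m,r}$. For every $M\ge1$ there are $\varepsilon\in(0,1)$
and $c_0,\gamma>0$, depending on these data and on $M$, such that for every
$\delta\in\cP_M$ the closed loop has a unique maximal solution, on an interval
$[0,\omega)$, and the following statements hold.
\begin{enumerate}[(i)]
\item The solution is global: $\omega=\infty$.
\item $\varphi_i(t)\|e_i(t)\|\le\varepsilon$ for all $t\ge0$ and
$i=1,\dots,r$.
\item The signals $\chi,K,k,h,\hat g,\sigma$ are bounded in norm by $c_0$. If
$\yref$ and $d_0$ are bounded, then so are $x$, $z$ and $u$.
\item For all $T\ge0$,
\[
 \int_0^T\|\chi(t)\|^2\,\mathrm{d}t\le
 c_0+\gamma^2\int_0^T\|\delta(t)\|^2\,\mathrm{d}t .
\]
\item If $\delta\in L^2$, then $\chi(t)\to0$. If $\delta$ decays exponentially,
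then so does $\chi$. If $\delta=0$, then $e,\dot e,\dots,e^{(r)}$ decay
exponentially.
\item If $\bar\sigma$ lies outside a Lebesgue null set $\cZ\subset\cK$, which
depends only on $(A,B,C)$, the internal model, $N$ and $\rho$, then
\[
 \limsup_{t\to\infty}\|\chi(t)\|\le\gamma\limsup_{t\to\infty}\|\delta(t)\| .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The letter $c$ denotes positive constants that may change from line to line.
These constants, and all bounds below, are independent of time, of the stage
and of $\delta\in\cP_M$.

\emph{Step 1: Existence and uniqueness.}
Let $\cD$ be the set of all $(t,x,z,\xi,h,\sigma)$ with $t\ge0$ at which the
recursion~\eqref{eq:con} gives $\varphi_i(t)\|e_i\|<1$ successively for
$i=1,\dots,r$. It is relatively open. For fixed $\hat g$ and $j$, the
right-hand side of the closed loop is measurable in $t$, locally bounded, and
locally Lipschitz in the state on $\cD$. We always have $g_i<\hat g_i$, and a
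stage lasts at least three time units. Thus $\hat g$ and $j$ are constant on a
right neighborhood of every time. Carath\'eodory's theorem and concatenation
yield a unique maximal solution.

If the state and all $g_i$ are bounded on $[0,\omega)$, then $\omega=\infty$.
Otherwise there would be only finitely many switches, the graph would have
compact closure in $\cD$, and the solution could be continued. We also note
that $\sigma$ and $\dot\sigma$ are bounded and, since $\hat g_i$ is
nondecreasing,
\begin{equation}\label{eq:order}
 1\le h_i\le\hat g_i,\qquad
 g_i(t)\le k_i(t)\le\hat g_i(t)\le1+\max_{[0,t]}g_i .
\end{equation}

\emph{Step 2: The error equations.}
Put $e_{r+1}:=0$, so that $\xi_i=e_{i+1}-K_ie_i$ for $1\le i\le r$. Put
$G_1(s):=\Gamma N(s)$ and $G_i(s):=sI_m$ for $i\ge2$. Then, almost everywhere,
\begin{equation}\label{eq:ei}
 \dot e_i=-G_i(k_i)e_i+f_i,
\end{equation}
where
\begin{align*}
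 f_1&=Re+S\eta+Cd+\dot v+\Gamma(e_2-\sigma_1e_1),\\
 f_i&=e_{i+1}-\sigma_ie_i-\xi_{i-1}+\ddt(K_{i-1}e_{i-1}),\qquad i\ge2 .
\end{align*}
On any interval $[0,T)\subseteq[0,\omega)$ we have, with bounds independent
of~$T$:
\begin{enumerate}
\item[$(*)$] If $\be$ and $g_1,\dots,g_{i-1}$ are bounded, then so is $f_i$. If
$g_i$ is bounded as well, then so is $\dot g_i$.
\end{enumerate}
Indeed, a bound for $\be$ gives one for $e=e_1-v$, then for $\eta$ because $Q$
is Hurwitz, and hence for $f_1$. Suppose that $f_i$ and $g_i$ are bounded.
By~\eqref{eq:order} and~\eqref{eq:ei}, so are $k_i$, $\dot h_i$, $K_i$, $\xi_i$,
$\dot e_i$ and
\[
 \dot g_i=2g_i^2\big(\varphi_i\dot\varphi_i\|e_i\|^2
 +\varphi_i^2e_i^\top\dot e_i\big).
\]
Thus $k_i$ and $K_i$ have bounded derivatives, and $f_{i+1}$ is bounded if
$i<r$. This proves $(*)$ by induction.

\emph{Step 3: We show that $\be$ is bounded on $[0,\omega)$.}
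As long as $t\le1$ and all $g_i$ have stayed below $2M$, the gain $K$ is
bounded by~\eqref{eq:order}. Then $X$ is bounded by~\eqref{eq:cl} and Gronwall's
lemma, so $\be$ is bounded, and $|\dot g_i|\le c$ by $(*)$. Since $g_i(0)\le M$,
there is $\tau\in(0,1]$, independent of $\delta$, such that these bounds hold on
$[0,\tau]\cap[0,\omega)$. For $\tau\le t<\omega$ we have
$\|e_i(t)\|<1/\inf_{s\ge\tau}\varphi_i(s)<\infty$.

\emph{Step 4: We show (i)--(iii).}
Assume inductively that $g_1,\dots,g_{i-1}$ are bounded on $[0,\omega)$. By
Step~3 and $(*)$, there is $b>0$ such that
$V_i:=\varphi_i^2\|e_i\|^2=1-1/g_i$ satisfies
\[
 \tfrac12\dot V_i\le b-\varphi_i^2\,e_i^\top G_i(k_i)e_i .
\]
Choose $s>2M$ with $a^\top G_i(s')a\ge4b\|a\|^2$ for all $a\in\R^m$ and
$s'\in[s,s+2]$. For $i=1$ this is possible by Lemma~\ref{lem:N}, and for
$i\ge2$ it is obvious. Suppose that $g_i$ reaches $s+1$, for the first time at
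$t''$. Let $t'<t''$ be the last earlier time with $g_i(t')=s$. On $[t',t'']$ we
have $V_i\ge\frac12$ and, by~\eqref{eq:order}, $k_i\in[s,s+2]$. Hence
$\frac12\dot V_i\le b-2b<0$ there, which contradicts $V_i(t'')>V_i(t')$.
Therefore $g_i<s+1$ on $[0,\omega)$.

So all $g_i$ are bounded, and with them $\hat g$, $h$, $k$, $K$, $\xi$, $w$, $X$
and $\chi$. As $x_*$ and $z_*$ are bounded on bounded intervals, Step~1 gives
$\omega=\infty$. Together with Lemma~\ref{lem:steady} this proves (i)--(iii).

\emph{Step 5: Comparison with a time-invariant system.}
By Step~4, $\hat g$ takes values in a finite set $\cG=\{1,\dots,\bar g\}^r$ that
does not depend on $\delta$, and it jumps at most $r\bar g$ times. Let $[a,b)$
be contained in stage $j$, and let $\hat g$ be constant on it. Put
$\bar K:=\cN(\hat g)+\sigma^{[\ell(j)]}$. On $[a,b)$ we have
\[
 0\le\hat g_i-k_i(t)\le\hat g_i-h_i(t)\le\bar g\,\ee^{-(t-a)},\qquad
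 \|\sigma(t)-\sigma^{[\ell(j)]}\|\le c\,\ee^{-(t-a)} .
\]
Hence $\|K(t)-\bar K\|\le c\,\ee^{-(t-a)}$, and~\eqref{eq:cl} gives
\begin{equation}\label{eq:frozen}
 \dot X=\cA(\bar K)X+f,\qquad
 \|f(t)\|\le c\,\ee^{-(t-a)}\|X(t)\|+c\|\delta(t)\|\quad\text{on }[a,b).
\end{equation}
Since $K$ is bounded, we also have at all times
\begin{equation}\label{eq:norms}
 \|\be\|+\|\chi\|\le c(\|X\|+\|\delta\|),\qquad
 \|(e,\xi)\|\le c(\|\be\|+\|\delta\|).
\end{equation}

\emph{Step 6: We show (iv).}
We first claim that every stage, finite or not, satisfies
\begin{equation}\label{eq:stage}
 \int_{t_j}^{t_{j+1}}\|\be\|^2\le2^j+cj .
\end{equation}
This is clear if (S1) never holds. Otherwise let $t'$ be the first test time at
which it holds. One window contributes at most $j\|\be\|_\infty^2$, so the
integral up to $t'$ is at most $2^j+3j\|\be\|_\infty^2$. After $t'$, the maximum
of $\|\be\|$ more than doubles with each window, except for a last one. There
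are thus finitely many such windows, and they contribute at most
$j\|\be\|_\infty^2(1+\frac14+\frac1{16}+\dots)$. Adding the last window
gives~\eqref{eq:stage}.

By Lemma~\ref{lem:Delta} there is $\ell_0$ such that
$\Delta(\cN(\nu)+\sigma^{[\ell_0]})\ne0$ for all $\nu\in\cG$. Call a finite
stage $j$ \emph{good} if $\ell(j)=\ell_0$ and $\hat g$ is constant on it. Among
any $J:=2^{\ell_0+1}(r\bar g+1)$ consecutive finite stages, at least one is
good. On a good stage, \eqref{eq:lyap} and~\eqref{eq:frozen} give, with
$H=H(\bar K)$,
\[
 \ddt X^\top HX=-\|X\|^2+2X^\top Hf\le-\tfrac12\|X\|^2+2\|H\|^2\|f\|^2 .
\]
Only finitely many matrices $H$ occur, and $X$ is bounded. Thus
$|X^\top HX|\le c$, whatever the signature of $H$. Integrating and using (S1)
and~\eqref{eq:norms}, we obtain for every good stage
\begin{equation}\label{eq:good}
 2^j\le\int_{t_j}^{t_{j+1}}\|\be\|^2\le c+c\int_{t_j}^{t_{j+1}}\|\delta\|^2 .
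\end{equation}

Now let $T$ lie in stage $j$. Summing~\eqref{eq:stage} gives
$\int_0^T\|\be\|^2\le c\,2^j$. If $j\le J$, this is at most $c\,2^J$. If $j>J$,
one of the stages $j-J,\dots,j-1$ is good, and~\eqref{eq:good} yields
$2^{j-J}\le c+c\int_0^T\|\delta\|^2$. In both cases
\begin{equation}\label{eq:energy}
 \int_0^T\|\be\|^2\le c+c\int_0^T\|\delta\|^2 .
\end{equation}
The same estimate follows for $(e,\xi)$ by~\eqref{eq:norms}, then for $\eta$
by~\eqref{eq:nf} because $Q$ is Hurwitz, and finally for $\chi$
by~\eqref{eq:norms}.

\emph{Step 7: We show (v).}
Let $\delta\in L^2$. Then $X$ and $v$ are square integrable and Lipschitz, so
they tend to zero. Hence $w\to0$ and $\chi\to0$. By~\eqref{eq:energy} and (S1)
there are only finitely many stages, so~\eqref{eq:frozen} holds on some interval
$[a,\infty)$. If $\delta$ decays exponentially, then so does $f$, because $X$ is
bounded. Lemma~\ref{lem:lin}(a) and~\eqref{eq:norms} then show that $X$ and
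$\chi$ decay exponentially. For $\delta=0$ the last claim follows from
\[
 e^{(i)}=CA^i(x-x_*)\quad(i<r),\qquad e^{(r)}=CA^r(x-x_*)+\Gamma(u-u_*).
\]

\emph{Step 8: We show (vi).}
Let $\cZ$ be the set of all $\bar\sigma$ such that
$\Delta(\cN(\nu)+\sigma^{[\ell]})=0$ for some $\nu\in\N^r$ and some
$\ell\in\N_0\cup\{\infty\}$. It is a countable union of translates of the zero
set of $\Delta$, hence a null set by Lemma~\ref{lem:Delta}. Let
$\bar\sigma\notin\cZ$. The matrices $\cA(\cN(\nu)+\sigma^{[\ell]})$ with
$\nu\in\cG$ and $\ell\in\N_0\cup\{\infty\}$ form a compact set to which
Lemma~\ref{lem:lin}(b) applies.

Fix $\bar\delta>\limsup_{t\to\infty}\|\delta(t)\|$. From some time on, $\hat g$
is constant and $\|\delta\|\le\bar\delta$. By~\eqref{eq:norms} it suffices to
prove $\limsup_{t\to\infty}\|X(t)\|\le c\bar\delta$ with $c$ independent of
$\bar\delta$. If there is a last stage, this follows from~\eqref{eq:frozen} and
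Lemma~\ref{lem:lin}(b) on $[t/2,2t]$ as $t\to\infty$.

Suppose that there are infinitely many stages, and let $j$ be large. We first
estimate $X$ at the switching times. Apply Lemma~\ref{lem:lin}(b) on
$[t_j+j/2,\,t_{j+1}]$, where $\|f\|\le c\,\ee^{-j/2}+c\bar\delta$. A stage has
at least three windows, so its penultimate window has distance at least $j/2$
from both ends of this interval. On that window, therefore,
\[
 \|X\|\le c\,\ee^{-\mu j/2}+c\,\ee^{-j/2}+c\bar\delta .
\]
For large $j$ this gives $\|\be\|\le c\bar\delta$ on the penultimate window, and
by (S2) also on the last one. By~\eqref{eq:norms}, $\|(e,\xi)\|\le c\bar\delta$
on the last window. As this window has length $j$, \eqref{eq:nf} gives
$\|\eta(t_{j+1})\|\le c\|\ee^{Qj}\|+c\bar\delta$. Consequently
\begin{equation}\label{eq:ends}
 \|X(t_j)\|\le c\bar\delta\qquad\text{for all large }j .
\end{equation}

It remains to estimate $X$ within a stage. Choose $T_0>0$ so that $\ee^{-T_0}$
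times the product of the constants $c$ in Lemma~\ref{lem:lin}(b) and
in~\eqref{eq:frozen} is at most $\frac12$. For large $j$ we have
$t_j+T_0<t_{j+1}$. By~\eqref{eq:cl}, \eqref{eq:ends} and Gronwall's lemma,
$\|X\|\le c\bar\delta$ on $[t_j,t_j+T_0]$. On $I_j:=[t_j+T_0,t_{j+1}]$,
Lemma~\ref{lem:lin}(b), \eqref{eq:frozen} and~\eqref{eq:ends} now give
\[
 \max_{I_j}\|X\|\le c\bar\delta+\tfrac12\max_{I_j}\|X\| .
\]
Thus $\|X\|\le c\bar\delta$ on all late stages. Enlarging $\gamma$ if necessary
completes the proof.
\end{proof}

Statements (i)--(v) hold for all design parameters. If $\bar\sigma$ is drawn
once from a distribution with a density, then for each system (vi) holds with
probability one, simultaneously for all admissible initial values and
perturbations. We do not know whether some other controller achieves (i)--(vi)
with no exceptional set.

\begin{remark}[Derivative feedback]
The auxiliary errors in~\cite{BHT23} are built from derivatives of $e$, and
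their funnels can be retained if these derivatives are measured. Let $d_0=0$
and $\delta=0$. The last auxiliary error in~\cite{BHT23} is $\psi(\ddt)e$ for a
monic Hurwitz polynomial $\psi$ of degree $r-1$, which we take coprime to
$\alpha$. Since $(A-\lambda I)x+Bu=0$ implies $C\psi(A)x=\psi(\lambda)Cx$, the
system $(A,B,C\psi(A))$ lies in $\Sigma^*_{m,1}$ and satisfies~\eqref{eq:nonres}.
Theorem~\ref{thm:main}, applied to this system and the reference
$\psi(\ddt)\yref$, keeps $\psi(\ddt)e$ in its funnel and makes it decay
exponentially. Hence $e,\dots,e^{(r-1)}$ decay exponentially. The other
auxiliary errors stay in their funnels by~\cite[Lem.~4.1]{BHT23}, under the
conditions (K1), (K2) imposed there, which involve only design parameters and
initial errors.
\end{remark}

\section{Illustrative examples}

We give scalar examples that can be analyzed exactly. Consider $\dot y=ay+u$
with a constant reference, $\alpha(s)=s$, $\beta(s)=s+1$, $\varphi_1\equiv1$ and
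no disturbance or noise. With $\dot z=w$, $u=z+w$, $w=-Ke$ and
$\tilde z:=z-z_*$, the closed loop is
\[
 \dot e=(a-K)e+\tilde z,\qquad \dot{\tilde z}=-Ke .
\]
For constant $K$ its characteristic polynomial is $s^2+(K-a)s+K$. The variable
$\eta=\tilde z-e$ satisfies $\dot\eta=-\eta-(a+1)e$, so $e\to0$ implies
$\tilde z\to0$.

\emph{The threshold in~\cite{BHT23} is needed for that controller.} Its gain is
$K=k_r/(1-e^2)$ with a constant $k_r>0$. If $k_r<a$, both eigenvalues of the
linearization at the origin have positive real part. Then $e\to0$ holds only
for the zero solution.

\emph{Holding the peak gain is not enough.} Use~\eqref{eq:con} with $N(s)=s$
but with $\sigma\equiv0$, and let $a=2$. As long as $e^2<\frac12$, we have
$\hat g_1=2$ and $0\le2-K\le\ee^{-t}$. The function $V=2e^2+\tilde z^2$ then
satisfies
\[
 |\dot V|=(2-K)\,|4e^2+2e\tilde z|\le3\ee^{-t}V .
\]
If $0<V(0)<\ee^{-3}$, it follows that $\ee^{-3}V(0)\le V(t)\le\ee^3V(0)<1$ for
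all $t$. So the error does not tend to zero. With the
detuning~\eqref{eq:sigma}, of any amplitude $\rho>0$, it decays exponentially by
Theorem~\ref{thm:main}.

The last example concerns $m=r=1$, $\alpha=1$ and $\yref=0$. It applies to any
rule for choosing the gain.

\begin{proposition}\label{prop}
Let $u(t)=-k(t)y(t)$, where $k(t)$ is determined by $y|_{[0,t]}$. Suppose that
for $\dot y=u+1$, $y(0)=y^0>0$, the closed loop has a global solution with $y$
and $k$ bounded. Then $\inf y>0$, and the same function $y$ is a closed-loop
solution for
\begin{enumerate}[(a)]
\item a system $\dot y=f(y)+u$ with $f$ smooth and bounded and $f(0)=0$, and a
system $\dot y=a(t)y+u$ with $a(\cdot)$ bounded;
\item a system $\dot y=ay+u+d$ with $a\in\R$, $d$ bounded and $d(t)\to0$,
provided that $k(t)$ converges.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $|k|\le\bar k$ with $\bar k>0$. From $\dot y\ge1-\bar k|y|$ we get
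$y\ge\min\{y^0,1/\bar k\}$. For (a), choose $f$ equal to $1$ on
$[\inf y,\infty)$, and $a(t)=1/y(t)$. For (b), put $a:=\lim_{t\to\infty}k(t)$.
If $a\le0$, then $\dot y\ge\frac12$ eventually, which is impossible for
bounded~$y$. So $a>0$ and $y(t)\to1/a$, and we take $d=1-ay$.
\end{proof}

Since $\inf y>0$, no gain with $k(t)\ge\int_0^ty^2$ can remain bounded together
with $y$ under the disturbance $d\equiv1$. By (b), no rule whose gain converges
whenever it is bounded can satisfy both (iii) and (iv) on all of
$\Sigma_{1,1}$, because $\int_0^Ty^2$ grows linearly while $\int_0^Td^2=o(T)$.
This excludes every monotone adaptation of $k$, and it explains why the
detuning must keep moving under persistent perturbations. By (a), bounded gain
under bounded disturbances is incompatible with exact tracking on a class that
also contains these nonlinear or time-varying systems. The restriction to
linear time-invariant systems in Theorem~\ref{thm:main} therefore cannot simply
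be dropped.

\begin{remark}[Measurement noise]
Statement (ii) concerns the measured error. If $\varphi\in\Phi$ and it is known
that $\varphi(t)\|v(t)\|\le\vartheta<1$ for all $t$, then the choice
$\varphi_1=\varphi/(1-\vartheta)$ keeps the true error in $\cF_\varphi$.
Statement (iv) gives, for all design parameters,
\[
 \limsup_{T\to\infty}\frac1T\int_0^T\|\chi\|^2\le
 \gamma^2\limsup_{T\to\infty}\frac1T\int_0^T\|\delta\|^2 .
\]
For $\bar\sigma\notin\cZ$, statement (vi) bounds the asymptotic value of
$\varphi_1\|e\|$ by a fixed multiple of the perturbation amplitude, uniformly
on $\cP_M$. Under small noise the error thus settles near the center of the
funnel, and the input settles near the ideal input $u_*$. For the present
controller this is a precise form of the behavior anticipated
in~\cite[Rem.~5.1]{BHT23}.
\end{remark}

\end{document}
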